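\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{observation}[lemma]{Observation}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\ex}{ex}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\congest}{\textnormal{\textsf{CONGEST}}\xspace}
\newcommand{\local}{\textnormal{\textsf{LOCAL}}\xspace}

\title{Near-Quadratic Lower Bounds for\\ Distributed Weighted Load Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

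\begin{document}
\maketitle

\begin{abstract}
An instance of load balancing is an $n$-vertex bipartite graph of weighted clients and servers. Every client must pick a neighboring server, and the objective is the $\ell_p$-norm of the server loads.

Assadi, Bernstein and Langley [DISC 2020] obtained constant-factor approximations in $\polylog(n)$ rounds in every setting except that of weighted clients in the \congest model. Later work removed this exception for the maximum load. We show that for approximation ratios close to $1$ it cannot be removed.
\begin{itemize}
\item For all fixed $p>1$ and $\delta>0$ there is a constant $\lambda$ such that a $(1+1/\log^{\lambda}n)$-approximation with weights at most $n$ requires $n^{2-\delta}$ \congest rounds. If $p$ is at least a large enough multiple of $\log\log n$, the same bound holds for any given constant ratio below $3/2$.
\item For every fixed $p>1$ there is a constant $\alpha_p>1$ such that an $\alpha_p$-approximation requires $n^{\Omega(1/\log\log n)}$ \congest rounds, even if all weights are $1$ or $2$. Here $\alpha_p=3/2-O(1/p)$. For these weights and fixed $p\ge4$, the ratio $3/2-\Omega(1/p)$ takes only $\polylog(n)$ rounds.
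\item In contrast, a $(1+\varepsilon)$-approximation takes $\poly(2^p,1/\varepsilon,\log n)$ rounds in \local for arbitrary weights, and in \congest for unweighted clients.
\end{itemize}
The lower bounds are unconditional and hold for randomized algorithms on graphs of constant diameter. The first is nearly tight, since $O(n^2)$ rounds suffice to collect the whole graph.
\end{abstract}

\section{Introduction}

This paper concerns the limits of distributed algorithms for \emph{load balancing}. We are given a bipartite graph whose two sides are called clients and servers, and each client has a weight. Each client is to be placed, whole, on one of its neighbors. The total weight placed on a server is its load, and we want the vector of loads to have a small $\ell_p$-norm. The graph is also the communication network. Messages have $O(\log n)$ bits in the \congest model and are unbounded in the \local model.

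Czygrinow et al.~\cite{CHSW12} gave a constant-factor approximation for unweighted clients in a number of rounds polynomial in the maximum degree. Halld\'orsson et al.~\cite{HKPR18} reached $\polylog(n)$ rounds with a polylogarithmic ratio. Assadi, Bernstein and Langley~\cite{ABL20} then achieved a constant ratio in $\polylog(n)$ rounds, for all $\ell_p$-norms at once, provided that the clients are unweighted or the model is \local. For weighted clients in \congest their ratio was $O(\log n)$.

Subsequent work suggests that this difference might be an artifact. Ahmadian et al.~\cite{ALPZ21} compute $(1+\varepsilon)$-approximate \emph{fractional} solutions in polylogarithmically many \congest rounds, for weighted clients and symmetric convex objectives. Bernstein, Gupta and Wang~\cite{BGW26} compute a $(2+\varepsilon)$-approximate integral solution for the maximum load, even on unrelated machines.

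The known barrier does not single out weights or bandwidth either. Beating the ratio $2$ for the maximum load is as hard as finding a perfect matching. It therefore takes $\widetilde\Omega(\sqrt n)$ \congest rounds, and diameter time even in \local (see~\cite{AKO18,BGW26}, and~\cite{dVW26} for the max-min objective). This argument uses unweighted clients, and it rests on a single overloaded server, which hardly affects a fixed norm such as $\ell_2$. Fixed norms are APX-hard for weighted clients~\cite{AERW04}, but distributed models do not charge for local computation. This leaves the following question: \emph{Can weighted load balancing be approximated as well in \congest as in \local?}

\subparagraph{Our first contribution.} The answer is no, and the separation is almost as large as the \congest model allows.

\begin{result}[Formalized in Theorem~\ref{thm:main} and Corollary~\ref{cor:main}]\label{res:1}
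Fix $\delta,\varepsilon>0$. With integer weights at most $n$, a randomized \congest algorithm needs $n^{2-\delta}$ rounds to approximate the $\ell_p$-norm
\begin{itemize}
\item within $1+1/\log^{O(1/\delta)}n$, for any fixed $p>1$; or
\item within $3/2-\varepsilon$, for any $p\ge\lambda\log\log n$, where $\lambda$ depends only on $\delta$ and $\varepsilon$.
\end{itemize}
\end{result}

We follow the standard route of a reduction from set disjointness, as in the near-quadratic lower bounds of~\cite{CKP17,BCD19}. Such a reduction has to meet two demands. Only a few edges may join the two players, yet their decisions must affect a noticeable share of the objective. Also, each of almost $n^2$ input bits must be able to affect a noticeable share by itself.

Weights meet the first demand. We copy a Boolean variable through a tree in which a client responsible for $t$ copies has weight about $t^{1/p}$, so cheating near the root is as expensive as cheating at all the leaves. The loads in such a tree are far from equal, and one might expect to gain by shifting load toward the leaves. Our structural lemma (Lemma~\ref{lem:structural}) uses a pricing argument to rule this out for every $p>1$. For the second demand, we store Reed--Muller encodings of the input in the induced matchings of a Ruzsa--Szemer\'edi graph, and we make the assignment decode one bit locally. Apart from the disjointness lower bound, the proof is elementary.

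\subparagraph{Our second contribution.} For fixed $p$, Result~\ref{res:1} leaves room for an approximation scheme with a bad dependence on $\varepsilon$. We exclude this too, with only two weights.

\begin{result}[Formalized in Theorems~\ref{thm:two} and~\ref{thm:round}]\label{res:2}
Let all weights be $1$ or $2$. For every fixed $p>1$ there is a constant $\alpha_p>1$, with $\alpha_p=3/2-O(1/p)$, such that an $\alpha_p$-approximation needs $n^{\Omega(1/\log\log n)}$ \congest rounds. For fixed $p\ge4$, a $(3/2-\Omega(1/p))$-approximation takes $\polylog(n)$ rounds.
\end{result}

Thus, for these weights, the best ratio attainable in polylogarithmic time is $3/2-\Theta(1/p)$ as $p$ grows. The lower bound replaces the trees by expanders and local decoding by a PCP of proximity.

\subparagraph{Approximation schemes.} Both lower bounds disappear if we drop either the weights or the bandwidth limit.

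\begin{result}[Formalized in Theorems~\ref{thm:local} and~\ref{thm:unweighted}]\label{res:3}
A $(1+\varepsilon)$-approximation of the $\ell_p$-norm can be computed with high probability in $\poly(2^p,1/\varepsilon,\log n)$ rounds, in \local for arbitrary weights and in \congest for unweighted clients.
\end{result}

This is $\polylog(n)$ whenever $p=O(\log\log n)$ and $\varepsilon\ge1/\polylog(n)$, which covers the first case of Result~\ref{res:1} and the start of the second. Two questions remain open. We do not prove a polynomial lower bound when $p$ and the ratio are both constant. For general weights, we also do not determine the best ratio attainable in polylogarithmically many \congest rounds.

\subparagraph{Earlier work on the techniques.} Separations of \local and \congest for approximation problems are known for directed spanners~\cite{CD18} and for independent set~\cite{BCD19,EGK20}, where error-correcting codes create the gap. Representing a variable by two servers and one large client comes from the NP-hardness proofs for graph balancing~\cite{EKS08,AJM11}, and tying copies together by expanders is due to~\cite{PY91}. Our induced matchings are a variant of the construction of Fischer et al.~\cite{FLN02}. Hiding information in such matchings is standard in streaming lower bounds~\cite{GKK12}, and low-degree extensions come from the PCP literature~\cite{BFLS91}. Result~\ref{res:3} adapts known methods, namely solving clusters optimally~\cite{GKM17,CL23} and the expansion argument of~\cite{ABL20}.

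\section{Preliminaries}

\subparagraph{Notation.} We write $[t]=\{1,\dots,t\}$ and $x^+=\max(x,0)$. Logarithms are base $2$. For $p>1$ let
\[
\gamma_p=(3/2)^p-2+(1/2)^p .
\]
Strict convexity gives $\gamma_p>0$, and $\gamma_p\ge\frac12(3/2)^p$ when $p\ge4$.

\subparagraph{Load balancing.} An instance is a bipartite graph $G=(C\cup S,E)$ on $n$ vertices, with no isolated client, and positive integer weights $w(c)$ for $c\in C$. An \emph{assignment} $A$ sends each client to a neighbor, and $L_A(s)$ is the total weight sent to $s$. We put $\cost(A)=\sum_sL_A(s)^p$ and write $\OPT$ for the minimum cost. Approximation ratios always refer to the norm: $A$ is an $\alpha$-approximation if $\cost(A)\le\alpha^p\,\OPT$.

\subparagraph{The \local and \congest models.} Vertices have unique identifiers, know $n$, and communicate over the edges of $G$ in synchronous rounds. At the end each client outputs its server. Our lower bounds apply to randomized algorithms that succeed with probability at least $2/3$, even with shared randomness.

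\subparagraph{Set disjointness.} Alice holds $a\in\{0,1\}^k$ and Bob holds $b\in\{0,1\}^k$. The strings \emph{intersect} if $a_i=b_i=1$ for some $i$, and are \emph{disjoint} otherwise.

\begin{lemma}[\cite{KS92,Raz92}]\label{lem:disj}
Deciding with probability $2/3$ whether $a$ and $b$ intersect requires $\Omega(k)$ bits of communication.
\end{lemma}

\section{A Structural Lemma}

We first show that load balancing can express a variant of satisfiability, with a cost that reflects how far the formula is from being satisfiable.

\begin{definition}
A \emph{block} consists of a set of Boolean variables and a list of clauses over them, with no more clauses than variables. Its \emph{deficiency} under a truth assignment is the least number of clauses that must be deleted so that the rest can be matched to distinct true literals, each clause to a literal it contains.

A \emph{system} $\Phi$ is a list of blocks, which may have variables in common. Its \emph{size} is the sum, over the blocks, of their numbers of variables. Its deficiency is the sum of the deficiencies of the blocks, and $\df(\Phi)$ is the minimum of this sum over all truth assignments.
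\end{definition}

For example, a single clause is a block whose deficiency is $1$ if it is violated and $0$ otherwise. Since a variable serves at most one clause of a block, we have the following.

\begin{observation}\label{obs:lip}
Flipping one variable changes the deficiency of a block by at most $1$.
\end{observation}

In this section we assume that each block has exactly as many clauses as variables. To arrange this, add clauses that contain all literals of the block. No deficiency changes.

Each block will receive private copies of its variables. The following gadget keeps the copies consistent. Let $\theta=\gamma_p(2/3)^p/12$, so that $0<\theta<1$.

\begin{definition}
A \emph{connector} is a directed multigraph with arc weights at least $1$, whose vertices are divided into \emph{ports} and \emph{inner vertices}, such that:
\begin{enumerate}
\item A port $v$ has one incoming and one outgoing arc, both of weight $1$. We set $w_v=w'_v=1$.
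\item An inner vertex $v$ has two incoming arcs, of weights $w_v\le w'_v$, and two outgoing arcs of the same two weights. Moreover $(w'_v)^p\le(1+\theta)w_v^p$.
\item Given truth values on the vertices, call an arc \emph{violated} if it goes from a true vertex to a false one. There is always a truth value from which at most $\kappa\sum_{e\text{ violated}}w(e)^p$ ports differ.
\end{enumerate}
Here $\kappa$ is a sufficiently large absolute constant. The \emph{mass} of the connector is $\sum_e w(e)^p$.
\end{definition}

Suppose each variable of $\Phi$ has a connector with one port for each block that contains the variable. We build an instance $G(\Phi)$, for now with rational weights.
\begin{itemize}
\item Each connector vertex $v$ gives two servers, named by the literals $v$ and $\neg v$, and a \emph{variable client} of weight $w_v+w'_v$ adjacent to both.
\item Each arc $e=(u,v)$ gives an \emph{arc client} of weight $w(e)$ adjacent to $\neg u$ and $v$.
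\item Each clause of a block gives a \emph{clause client} of weight $1$ adjacent to its literals, taken at the ports of that block.
\end{itemize}
Let $\mu$ be the total mass of the connectors and let $\Lambda=2\sum_v(w_v+w'_v)^p$. Every vertex $v$ has an outgoing arc of weight $w'_v$, so $\Lambda\le2^{p+1}\mu$.

\begin{lemma}\label{lem:structural}
If $\df(\Phi)=0$, then $G(\Phi)$ has an assignment of cost $\Lambda$. In general, every assignment costs at least $\Lambda+\Omega(2^p\gamma_p\df(\Phi))$, where the hidden constant is absolute.
\end{lemma}

\begin{proof}
Given a truth assignment of deficiency $0$, copy the value of each variable to all vertices of its connector. Put each variable client on its false literal and each arc client on its unique true literal. Place the clause clients according to the matchings of their blocks. Both servers of each vertex $v$ now have load $w_v+w'_v$, which proves the first statement.

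Now let $A$ be any assignment. Regard the variable client of $v$ as two \emph{units}, of weights $w_v$ and $w'_v$, and every other client as one unit. For a server $s$ of $v$, write $w_s=w_v$ and $w'_s=w'_v$, and let $h_s$ be the number of units on $s$. Each of these units has weight $w_s$ or $w'_s$. Put
\[
\Xi=\sum_s w_s^p\,|h_s-2|,\qquad g=2^{p-1}\gamma_p=\frac{3^p+1}{2}-2^p .
\]
It suffices to prove two claims:
\begin{enumerate}
\item $\cost(A)\ge\Lambda+g\,\Xi/2$; and
\item $\df(\Phi)\le(7+2\kappa)\,\Xi$.
\end{enumerate}

For the first claim, let $\pi=(3^p-1)/2$. The function $h^p-2^p-\pi(h-2)$ is convex in $h$, vanishes at $h=2$, and equals $g$ at $h=1$ and $h=3$. Hence
\begin{equation}\label{eq:convex}
h^p-2^p-\pi(h-2)\ge g\,|h-2|\qquad\text{for all integers }h\ge0 .
\end{equation}
Give a unit of weight $x$ the \emph{price} $\pi x^p$, and define
\[
\rho(s)=L_A(s)^p-(w_s+w'_s)^p-(\text{total price of the units on }s)+\pi\big(w_s^p+(w'_s)^p\big).
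\]
The variable clients have total price $\pi\sum_v(w_v^p+(w'_v)^p)$. So do the remaining clients: charge each arc to its tail, and the clauses of each block to its ports, one to each. As every vertex has two servers, the price terms cancel in the sum, and $\sum_s\rho(s)=\cost(A)-\Lambda$.

If $h_s=2$, then $\rho(s)=0$. Indeed, at a port all units have weight $1$. A server of an inner vertex has only three neighbors, so it holds either the variable client or both arc clients. In each case its two units have weights $w_s$ and $w'_s$.

If $h=h_s\ne2$, then $L_A(s)\ge hw_s$, and \eqref{eq:convex} gives
\[
\frac{\rho(s)}{w_s^p}\ \ge\ h^p-(1+\theta)2^p-(1+\theta)\pi h+2\pi\ \ge\ g|h-2|-\theta(2^p+\pi h).
\]
Since $h\le3|h-2|$, we have $2^p+\pi h\le3^{p+1}|h-2|$. Also $\theta\,3^{p+1}=g/2$. Thus $\rho(s)\ge\frac g2w_s^p|h-2|$, and the first claim follows.

For the second claim, declare a literal false if it holds its variable client. This gives each connector vertex a truth value. Call an arc or clause client \emph{misplaced} if it is on a false literal. A false literal $s$ holds $h_s-2$ such clients, so
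\begin{equation}\label{eq:misplaced}
\sum_{c\text{ misplaced}}w(c)^p\le(1+\theta)\Xi\le2\Xi .
\end{equation}
The client of a violated arc is always misplaced.

Evaluate each block on its own ports. Delete the misplaced clauses, of which there are at most $2\Xi$. Then delete all but one clause from each true literal. At a true port literal $s$, this deletes at most $(h_s-2)^+$ clauses, plus one more if the unique arc client adjacent to $s$ is on its other server. Such an arc client has weight $1$. Either it is misplaced, or both its literals are true and the arc goes from a false vertex to a true one. The arcs of weight $1$ form a graph with equal in- and out-degrees, so as many of them go from false to true as are violated. By \eqref{eq:misplaced}, each of the two cases therefore occurs at most $2\Xi$ times. In all we delete at most $7\Xi$ clauses, and the rest are on distinct true literals.

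Finally, give each variable of $\Phi$ the value supplied by the third property of its connector. By \eqref{eq:misplaced}, at most $2\kappa\Xi$ ports disagree with these values. Observation~\ref{obs:lip} now gives the second claim.
\end{proof}

\subparagraph{Two connectors.} The first connector has a bottleneck of one vertex. The second has unit weights.

\begin{lemma}\label{lem:tree}
Let $\ell=\lceil4/\theta\rceil$ and let $h\ge0$ be an integer. There is a connector with $O(\ell2^h)$ vertices and mass $O(\ell(h+1)2^h)$ that consists of two halves, each with $2^h$ ports, meeting in a single vertex. Its weights are multiples of $1/\lceil p\ell\rceil$ and are $O(2^{h/p})$.
\end{lemma}

\begin{proof}
Let $\omega_i$ be $2^{i/(p\ell)}$ rounded up to a multiple of $1/\lceil p\ell\rceil$. Then $\omega_0=1$ and $2^{i/\ell}\le\omega_i^p\le e^{1/\ell}2^{i/\ell}$. Hence $\omega_{i+1}^p/\omega_i^p\le(2e)^{1/\ell}\le1+\theta$.

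Take a rooted tree of height $\ell h$, with leaves at height $0$, in which a node of height $i>0$ has two children if $\ell$ divides $i$ and one child otherwise. Join the roots of two copies by a \emph{central} edge, and attach a dangling edge to each leaf. The vertices of the connector are the edges of this tree, and the ports are the dangling edges. Each tree node of height $i$ contributes a directed cycle through its two or three incident edges, with arcs of weight $\omega_i$. The first two properties of a connector follow.

If a port differs in value from the central edge, then some tree node between them has a cycle that is not constant. This cycle contains a violated arc. A node of height $i$ has $2^{\lfloor i/\ell\rfloor}\le\omega_i^p$ ports below it, which gives the third property. Lastly, there are $2^{h+1-\lfloor i/\ell\rfloor}$ nodes of height $i$, so each height contributes mass $O(2^h)$.
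\end{proof}

\begin{lemma}\label{lem:expander}
For every $t\ge1$ there is a connector with at least $t$ ports, $O(t)$ vertices, and all weights equal to $1$.
\end{lemma}

\begin{proof}
Take a $4$-regular graph with between $t$ and $O(t)$ vertices and edge expansion $\Omega(1)$ (see~\cite{HLW06}). Orient it along an Euler tour and subdivide each arc by a port. Suppose $V$ arcs are violated, and let $X$ be the set of inner vertices that have the minority value. Half of the $\Omega(|X|)$ expander edges between $X$ and its complement are directed from true to false, and each of those contains a violated arc. So $|X|=O(V)$. A port with the minority value is adjacent to $X$ or lies on a violated arc, so there are $O(V)$ such ports.
\end{proof}

\subparagraph{From systems to round lower bounds.} We apply the structural lemma to systems that are split between two players.

\begin{definition}
For positive integers $k,m,r,D$, a \emph{$(k,m,r,D)$-encoding} is a family of systems $\Phi(a,b)$ of size $m\ge2$, indexed by $a,b\in\{0,1\}^k$, with the following properties.
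\begin{enumerate}
\item Each block has a fixed owner (Alice or Bob), a fixed set of variables and a fixed number of clauses. Alice's clauses depend only on $a$, and Bob's only on $b$.
\item Exactly $r$ variables are \emph{shared}, meaning that they belong to blocks of both players.
\item $\df(\Phi(a,b))=0$ if $a$ and $b$ intersect, and $\df(\Phi(a,b))\ge D$ if they are disjoint.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:sim}
Fix $p_0>1$. There are $c_1,c_2>0$ depending only on $p_0$, and an absolute constant $c_3>0$, for which the following holds. Suppose a $(k,m,r,D)$-encoding exists, $p\ge p_0$ and $n\ge c_1m$. Consider a $T$-round \congest algorithm for $n$-vertex graphs of constant diameter.
\begin{enumerate}
\item[(a)] If it has ratio $\big(1+c_2\gamma_pD/(m\log m)\big)^{1/p}$ for weights up to $c_1p\,m^{1/p}$, then $T+1=\Omega\big(k/(r\log n)\big)$.
\item[(b)] If it has ratio $(1+c_3\gamma_pD/m)^{1/p}$ for weights in $\{1,2\}$, then $T+1=\Omega\big(k/(m\log n)\big)$.
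\end{enumerate}
\end{lemma}

\begin{proof}
Build $G(\Phi(a,b))$, using for each variable the smallest suitable connector from Lemma~\ref{lem:tree} in case (a) and from Lemma~\ref{lem:expander} in case (b). Surplus ports of a variable $z$ receive trivial blocks $z\vee\neg z$. Each player simulates the clause clients and the ports of their own blocks, so the edges that depend on an input stay on its owner's side.

In case (a), $\theta$ is a positive continuous function of $p$ that tends to $1/12$, so $\ell=O(1)$ for $p\ge p_0$. The instance has $O(m)$ vertices and $\mu=O(m\log m)$. For a shared variable, use one half of the connector for each player and give the central vertex to Alice. Every other connector goes to its owner. Then $2r$ edges cross between the players. In case (b), the instance has $O(m)$ vertices and $\mu=O(m)$. Give all remaining vertices to Alice, so that $O(m)$ edges cross.

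Add to each side a client of weight $1$, adjacent to all servers of that side and to at least one new private server. Choose the number of new servers so that there are exactly $n$ vertices. The diameter is now constant. Since $(x+1)^p\ge x^p+1$, the optimum has grown by exactly $2$. Let $\Lambda'=\Lambda+2=O(2^p\mu)$, which does not depend on the inputs. Write the ratio of the algorithm as $(1+\beta)^{1/p}$. If $c_2$ and $c_3$ are small enough, Lemma~\ref{lem:structural} shows that $\OPT=\Lambda'$ for intersecting inputs and $\OPT\ge(1+2\beta)\Lambda'$ for disjoint ones. In case (a), the algorithm is run with all weights multiplied by $\lceil p\ell\rceil$. This makes them integers of the stated size and changes no ratio.

The players simulate the algorithm, and one more round in which the servers learn their loads. This takes $O(\log n)$ bits per crossing edge per round. Bob then sends the cost of his servers, capped at $(1+2\beta)\Lambda'$ and rounded down to a multiple of $\beta\Lambda'/2$. This takes $O(\log(2+1/\beta))=O(\log n)$ bits. Alice adds her own cost and reports an intersection if the sum is at most $(1+\beta)\Lambda'$. She is right whenever the algorithm succeeds, so Lemma~\ref{lem:disj} applies.
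\end{proof}

\section{Weighted Load Balancing}

In this section we prove the near-quadratic lower bound.

\begin{theorem}\label{thm:main}
Fix $\delta\in(0,1)$ and $p_0>1$. There is a constant $\lambda=O(1/\delta)$ such that the following holds for all large $n$ and all $p\in[p_0,\log^2n]$. In the \congest model, computing a $(1+\gamma_p/\log^\lambda n)^{1/p}$-approximation of the $\ell_p$-norm requires $n^{2-\delta}$ rounds, even on graphs of constant diameter with weights at most $n$.
\end{theorem}

We need an encoding with $k$ close to $m^2$, with $D$ close to $m$, and with few shared variables. The shared variables will name one input position. Each player looks up the row of their input that contains this position, and then extracts the named bit from the row.

\subsection{Looking up a row}

Let $d\ge2$, $K\ge16$ and $q\ge Kd$ be integers. Put $P=[q]^d$, $N=q^d$ and $P^+=[q+K]^d$, so that $|P^+|\le eN$. The next lemma says that in the bipartite graph with edges $(x,x+u)$, for $x\in P$ and $u\in U$, the edges of each direction $u$ split into at most $2K^2$ induced matchings.

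\begin{lemma}\label{lem:rs}
There are a set $U\subseteq[K]^d$ with $|U|\ge(K/8)^d/(2dK^2)$ and maps $\chi_u:P^+\to\{0,\dots,2K^2-1\}$, for $u\in U$, such that for all $x\in P$ and $u,v\in U$,
\[
\chi_u(x+v)=\chi_u(x)\iff v=u .
\]
Membership in $U$ and the map $(u,y)\mapsto\chi_u(y)$ have circuits of size $\poly(d\log q)$.
\end{lemma}

\begin{proof}
An integer vector $z$ with $\|z\|_2^2<d$ has $\|z\|_1<d$, so there are at most $2^d\binom{2d}{d}<8^d$ such vectors. Take a prime $R\in(8^d,2\cdot8^d)$. By a union bound over a random choice, some $f\in\mathbb Z_R^d$ has $\ip fz\not\equiv0\pmod R$ for all such $z\ne0$. Classify the vectors $u\in[K]^d$ by the pair $(\|u\|_2^2,\ \ip fu\bmod R)$, and let $U$ be a largest class. It has the claimed size. Its members have a common squared length $Q\le dK^2$, and distinct members satisfy $\|u-v\|_2^2\ge d$. Define
\[
\chi_u(y)=\Big\lfloor\frac2d\big(\ip yu\bmod Q\big)\Big\rfloor .
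\]
Adding $u$ to $x$ adds $Q$ to the inner product and so preserves $\chi_u$. If $v\ne u$, then $d\le\ip uv=Q-\frac12\|u-v\|_2^2\le Q-d/2$. The residues of $\ip xu$ and $\ip{x+v}u$ thus differ by at least $d/2$, and $\chi_u$ changes. The circuits only need arithmetic on numbers of $O(d+\log q)$ bits.
\end{proof}

A \emph{table} $F$ has a row $F_u\in\{0,1\}^P$ for each $u\in U$. Its \emph{lookup blocks} use variables $Z_x$ for $x\in P$, and \emph{selector} variables $Y^j_y$ for $y\in P^+$ and $0\le j<2K^2$. Block $j$ has the variables $Z$ and $Y^j$. For each $x\in P$ and $\sigma\in\{0,1\}$ it has the clause
\[
[Z_x\ne\sigma]\ \vee\ \neg Y^j_x\ \vee\bigvee_{v\in U:\ F_v(x)=\sigma}Y^j_{x+v},
\]
where $[Z_x\ne\sigma]$ is the literal $Z_x$ or $\neg Z_x$. The block has $2N$ clauses and at least $2N$ variables. We say that $Y$ \emph{selects} $u$ if $Y^j_y$ is true exactly when $\chi_u(y)=j$.

\begin{lemma}\label{lem:lookup}
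If $Y$ selects $u\in U$, then the total deficiency of the lookup blocks equals the Hamming distance between $Z$ and $F_u$.
\end{lemma}

\begin{proof}
Fix $j$ and $x$. The clause with $\sigma\ne Z_x$ can use its first literal. Consider the clause with $\sigma=Z_x$. If $\chi_u(x)\ne j$, it can use $\neg Y^j_x$. If $\chi_u(x)=j$, then by Lemma~\ref{lem:rs} its only possible true literal is $Y^j_{x+u}$, which it contains exactly when $F_u(x)=Z_x$. All the literals used are distinct. So the deficiency of block $j$ is the number of $x$ with $\chi_u(x)=j$ and $Z_x\ne F_u(x)$. Now sum over $j$.
\end{proof}

\subsection{Extracting a bit}

Let $q$ be the power of two in $[Kd,2Kd)$. Fix a bijection between $P$ and $\F_q^d$, and use it to index the entries of $Z$ and of the rows by $\F_q^d$. We write $\oplus$ for addition in characteristic two. Fix $H\subseteq\F_q$ with $|H|=K$.

\begin{lemma}\label{lem:rm}
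Every function $H^d\to\{0,1\}$ extends to a function $F:\F_q^d\to\{0,1\}$ such that
\[
F(i)=\bigoplus_{t\in\F_q\setminus\{0\}}F(i\oplus tx)\qquad\text{for all }i,x\in\F_q^d .
\]
\end{lemma}

\begin{proof}
Interpolate the function by a polynomial $f$ over $\F_q$ of degree less than $K$ in each variable. Its total degree is at most $d(K-1)\le q-2$. Since $\sum_{t\in\F_q}t^j=0$ for $0\le j\le q-2$, we have $\sum_{t\in\F_q}f(i\oplus tx)=0$. Let $F=\varphi\circ f$, where $\varphi:\F_q\to\F_2$ is $\F_2$-linear and $\varphi(1)=1$.
\end{proof}

\subparagraph{The encoding.} Index the input bits by $U\times H^d$, so that $k=|U|K^d$. The shared variables are the bits of a pair $(u,i)$. The vector $i\in\F_q^d$ is given by its coordinates $i_1,\dots,i_\nu$ in a basis $e_1,\dots,e_\nu$ over $\F_2$, where $\nu=\log N$.

We describe Alice's blocks. Bob's are built in the same way from $b$, with his own copies of all other variables. Alice's table has as row $F_u$ the extension of $a(u,\cdot)$ given by Lemma~\ref{lem:rm}. She owns its lookup blocks. She also has arrays of variables $Z^{(1)},\dots,Z^{(\nu)}$ indexed by $\F_q^d$, and we write $Z^{(0)}=Z$. She imposes three kinds of \emph{tests}.
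\begin{itemize}
\item \emph{Selector tests.} For all $j$ and $y$: $u\in U$, and $Y^j_y$ is true if and only if $\chi_u(y)=j$.
\item \emph{Shift tests.} For all $j\in[\nu]$ and all $x$: $Z^{(j)}_x=Z^{(j-1)}_{x\oplus i_je_j}$.
\item \emph{Decoding tests.} For all $x$: $u\in U$, $i\in H^d$, and $\bigoplus_{t\ne0}Z^{(\nu)}_{tx}=1$.
\end{itemize}
A shift test involves four variables, and every test has a circuit of size $q^{O(1)}$. We replace each test by the usual 3-CNF formula for its circuit, with private variables for the gates, and make each clause a block. If a test holds, its clauses can all be satisfied. If it fails, at least one is violated. The whole system has size $m\le Nq^{O(1)}$ and has $r=O(\log N)$ shared variables.

\begin{claim}\label{clm:enc}
This is a $(k,m,r,N/q)$-encoding.
\end{claim}

\begin{proof}
Suppose $a(u,i)=b(u,i)=1$. Set the shared variables to $(u,i)$. On each side let $Y$ select $u$, let $Z=F_u$, and fill in the arrays according to the shift tests. The lookup blocks have deficiency $0$ by Lemma~\ref{lem:lookup}. As $Z^{(\nu)}_x=F_u(i\oplus x)$, the decoding tests hold by Lemma~\ref{lem:rm}.

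Suppose now that $a$ and $b$ are disjoint, and take any truth assignment. If the shared variables do not describe a pair in $U\times H^d$, then all $N$ of Alice's decoding tests fail. Otherwise we may assume by symmetry that $a(u,i)=0$. On Alice's side, let $D_0$ be the deficiency of the lookup blocks, and let $D_1,D_2,D_3$ be the numbers of failed selector, shift and decoding tests.

Flipping $D_1$ selectors makes $Y$ select $u$, and each selector lies in one lookup block. By Observation~\ref{obs:lip} and Lemma~\ref{lem:lookup}, $Z$ differs from $F_u$ in at most $D_0+D_1$ positions. For the given $i$, each layer of shift tests prescribes a permutation of the positions. Hence $Z^{(\nu)}_x\ne F_u(i\oplus x)$ for at most $D_0+D_1+D_2$ positions $x$. Each position is read by fewer than $q$ decoding tests. A decoding test that reads no wrong position computes $F_u(i)=0$ and fails. Therefore $N\le D_3+q(D_0+D_1+D_2)$, and the deficiency is at least $N/q$.
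\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t=\lceil2/\delta\rceil$ and $K=d^t$, and choose the largest $d$ for which $c_1m\le n$. Both $N$ and $m$ are $d^{(t+1+o(1))d}$, so the same is true of $n$. Also $k=|U|K^d\ge d^{(2t-o(1))d}$. Thus
\[
k\ge n^{2-2/(t+1)-o(1)},\qquad r=O(\log n),\qquad \frac{N/q}{m\log m}\ge\frac1{q^{O(1)}\log n}\ge\frac1{\log^{O(t)}n}.
\]
For large $n$, the weights in Lemma~\ref{lem:sim}(a) are at most $c_1n^{1/p_0}\log^2n\le n$. Since $2/(t+1)<\delta$, that lemma and Claim~\ref{clm:enc} prove the theorem.
\end{proof}

\begin{corollary}\label{cor:main}
Fix $\delta\in(0,1)$ and $\varepsilon\in(0,1/2)$. The lower bound of $n^{2-\delta}$ rounds holds for the ratio $1+1/\log^{O(1/\delta)}n$ if $p>1$ is fixed. It holds for the ratio $3/2-\varepsilon$ if $p\ge\lambda'\log\log n$, including $p=\infty$, where $\lambda'=O(1/(\varepsilon\delta))$.
\end{corollary}

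\begin{proof}
For fixed $p$ and large $n$, the ratio in Theorem~\ref{thm:main} exceeds $1+1/\log^{\lambda+1}n$. For $4\le p\le\log^2n$ it is at least $\frac32(2\log^\lambda n)^{-1/p}$, which is at least $3/2-\varepsilon/2$ once $p\ge\lambda'\log\log n$. For $p>p_1=\log^2n$, the $\ell_p$- and $\ell_{p_1}$-norms differ by a factor of at most $n^{1/p_1}=1+o(1)$, so the bound for $p_1$ applies.
\end{proof}

\section{Load Balancing with Two Weights}

We now obtain a constant gap for every fixed $p$, at the price of a smaller round bound.

\begin{theorem}\label{thm:two}
There is an absolute constant $c>0$ such that the following holds for every fixed $p>1$. In the \congest model, approximating the $\ell_p$-norm within $\alpha_p=(1+c\gamma_p)^{1/p}$ requires $n^{\Omega(1/\log\log n)}$ rounds, even on graphs of constant diameter with weights in $\{1,2\}$.
\end{theorem}

For $p\ge4$ we have $\alpha_p\ge\frac32(c/2)^{1/p}=3/2-O(1/p)$. The proof uses two known tools. The first is the quasilinear PCP of proximity, or assignment tester, of Dinur, which builds on work of Ben-Sasson and Sudan. We state it with its constant-size constraints written in 3-CNF.

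\begin{lemma}[\cite{BS08,Din07}]\label{lem:pcpp}
Let $\Psi$ be a satisfiable circuit with $\nu$ inputs and size $s\ge\nu$. There is a 3-CNF formula with at most $s\polylog(s)$ clauses, on these inputs and auxiliary variables, with two properties. Every input accepted by $\Psi$ extends to a satisfying assignment. Every assignment whose input part is at Hamming distance $\Delta$ from the set of accepted inputs violates an $\Omega(\Delta/\nu)$ fraction of the clauses.
\end{lemma}

\begin{lemma}[\cite{Spi96}]\label{lem:code}
For all large $N$ there is a code $\mathrm{Enc}:\{0,1\}^{k_0}\to\{0,1\}^N$ with $k_0=\Omega(N)$, minimum distance $\Omega(N)$, and an encoding circuit of size $O(N)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Use Lemma~\ref{lem:rs} with $K=16$ and $q=16d$. Then $N=(16d)^d$ and $|U|\ge2^d/(512d)$, and a table has $O(1)$ lookup blocks. Split the inputs into rows $a_u,b_u\in\{0,1\}^{k_0}$ for $u\in U$, so that $k=k_0|U|$.

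Let $\Psi$ be the circuit with inputs $(u,a',b',Y,Z,Z')$ that accepts if and only if
\[
u\in U,\quad Y\text{ selects }u,\quad a'\text{ and }b'\text{ intersect},\quad Z=\mathrm{Enc}(a'),\quad Z'=\mathrm{Enc}(b').
\]
It has $O(N)$ inputs and size at most $N\polylog(N)$, and it does not depend on $a$ or $b$. Let $M\le N\polylog(N)$ be the number of clauses given by Lemma~\ref{lem:pcpp}. By repeating the formula we may assume $M\ge N$. Each clause becomes a block of Alice.

Alice also owns the lookup blocks of the table $(\mathrm{Enc}(a_u))_u$ on the variables $(Y,Z)$. Bob owns those of $(\mathrm{Enc}(b_u))_u$ on $(Y,Z')$. We repeat every lookup block $\lceil M/N\rceil$ times. The system has size $m=\Theta(M)$. If some $a_u$ and $b_u$ intersect, then choosing this $u$ with $a'=a_u$ and $b'=b_u$ gives deficiency $0$.

Suppose $a$ and $b$ are disjoint, and consider a truth assignment of deficiency $D$. By Lemma~\ref{lem:pcpp}, its input part is within distance $O(ND/M)$ of an accepted input. In that input $a'$ and $b'$ intersect, so $a'\ne a_u$ or $b'\ne b_u$. By Lemmas~\ref{lem:lookup} and~\ref{lem:code}, one copy of the lookup blocks has deficiency $\Omega(N)$ on it. Each variable lies in $O(1)$ blocks of a copy, so Observation~\ref{obs:lip} gives
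\[
D\ \ge\ \frac MN\Big(\Omega(N)-O(ND/M)\Big).
\]
Hence $D=\Omega(m)$, with an absolute constant.

Choose the largest $d$ with $c_1m\le n$, so that $d=\Theta(\log n/\log\log n)$. Lemma~\ref{lem:sim}(b) gives a lower bound of $\Omega(k/(m\log n))\ge2^d/\poly(d)=n^{\Omega(1/\log\log n)}$ rounds.
\end{proof}

\section{Approximation Schemes}

It remains to show that the lower bounds need both weights and limited bandwidth. Throughout, $p\ge1$ and $0<\varepsilon\le1$. We prove $\cost(A)\le(1+\varepsilon)\OPT$, which is stronger than a $(1+\varepsilon)$-approximation. We may assume $2^p/\varepsilon\le n$, since otherwise there is time to collect the graph. Let $A^*$ be an optimal assignment.

\subsection{Weighted clients in the \local model}

\begin{theorem}\label{thm:local}
In the \local model, with arbitrary weights, an assignment of cost at most $(1+\varepsilon)\OPT$ can be computed with high probability in $\poly(2^p,1/\varepsilon,\log n)$ rounds.
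\end{theorem}

\begin{proof}
Let $\eta=\varepsilon2^{-p}/8$. In $O(\log n/\eta)$ rounds one can randomly partition the vertices into clusters of weak diameter $O(\log n/\eta)$, so that each ball of radius $2$ lies in one cluster with probability at least $1-\eta$~\cite{LS93,MPX13}.

Start with any assignment $A$ and repeat the following step. Sample a partition, and call a client \emph{free} if all its servers lie in one cluster. Each cluster reassigns its free clients optimally, while all other clients stay in place.

The new assignment $A'$ costs no more than $A$. It also costs no more than the assignment in which free clients follow $A^*$ and the others follow $A$. In the latter, a server $s$ whose ball lies in one cluster has load $L_{A^*}(s)$, and any other server has load at most $L_A(s)+L_{A^*}(s)$. Writing $\Gamma=\cost(A)-\OPT$, we get
\[
\mathbb E[\cost(A')-\OPT]\le\eta\,2^{p-1}(\cost(A)+\OPT)=\frac{\varepsilon}{16}(\Gamma+2\,\OPT).
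\]
While $\Gamma\ge\varepsilon\,\OPT$, this is at most $\Gamma/4$, so the step halves $\Gamma$ with probability at least $1/2$. Initially $\cost(A)\le n^{p-1}\sum_cw(c)^p\le n^{p-1}\OPT$. Hence $O(p\log n+\log(1/\varepsilon))$ steps suffice with high probability.
\end{proof}

\subsection{Unweighted clients in the \congest model}

\begin{theorem}\label{thm:unweighted}
In the \congest model, with unit weights, an assignment of cost at most $(1+\varepsilon)\OPT$ can be computed with high probability in $\poly(2^p,1/\varepsilon,\log n)$ rounds.
\end{theorem}

A \emph{$(1,B)$-matching} assigns some of the clients, with at most $B$ on each server. An \emph{augmenting path} is an alternating path from an unmatched client to a server with fewer than $B$ clients. Augmenting never lowers the load of a server.

\begin{lemma}[\cite{LPP15,HKPR18}; see also~\cite{HHS23}]\label{lem:augment}
In $\poly(h,\log n)$ \congest rounds, one can augment a given $(1,B)$-matching so that, with high probability, no augmenting path of length at most $h$ remains.
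\end{lemma}

This is Lemma~4.1 of~\cite{ABL20}, started from a given matching. The underlying algorithm runs Hopcroft--Karp phases, each of which augments along a blocking set of shortest paths, and these phases apply to any initial matching.

For real $t\ge0$, let $\ex_A(t)=\sum_s(L_A(s)-t)^+$. The next lemma is a counting version of the structural lemma of~\cite{ABL20}.

\begin{lemma}\label{lem:excess}
Let $\eta>0$ and $h=\lceil\log_{1+\eta}n\rceil$. A $(1,B)$-matching with no augmenting path of length at most $2h+1$ leaves at most $\ex_{A^*}(B/(1+\eta))$ clients unmatched.
\end{lemma}

\begin{proof}
Suppose $r>0$ clients are unmatched. Let $S_j$ be the set of servers that they reach by alternating paths of length at most $2j-1$. Every server in $S_{h+1}$ holds $B$ clients. Since $S_1\ne\emptyset$, some $j\le h$ has $|S_{j+1}|\le(1+\eta)|S_j|$. The unmatched clients and the clients on $S_j$ have all their neighbors in $S_{j+1}$. With $t=B/(1+\eta)$, it follows that
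\[
r+B|S_j|\le\sum_{s\in S_{j+1}}L_{A^*}(s)\le\ex_{A^*}(t)+t|S_{j+1}|\le\ex_{A^*}(t)+B|S_j| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unweighted}]
Let $\eta=\varepsilon2^{-p}/3$, $B_0=0$ and $B_{i+1}=\lfloor(1+\eta)B_i\rfloor+1$. Start with the empty matching. In phase $i$, raise the capacity to $B_i$ and apply Lemma~\ref{lem:augment} with the path length of Lemma~\ref{lem:excess}. After $O(\log n/\eta)$ phases the capacity is at least $n$, and the matching is an assignment $A$.

Loads never decrease, so $\ex_A(B_i)=|C|-\sum_s\min(L_A(s),B_i)$ is at most the number of clients unmatched after phase $i$. An integer $B$ with $B_i\le B<B_{i+1}$ satisfies $B\le(1+\eta)B_i$. With $\zeta=(1+\eta)^2\le1+3\eta\le2$, Lemma~\ref{lem:excess} therefore gives
\[
\ex_A(B)\le\ex_{A^*}(B/\zeta)\qquad\text{for all integers }B\ge0 .
\]
Let $f$ interpolate $t^p$ linearly between consecutive integers. By convexity, $f(t)=\sum_{B\ge0}g_B(t-B)^+$ with all $g_B\ge0$. Hence
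\[
\cost(A)=\sum_Bg_B\ex_A(B)\le\sum_Bg_B\ex_{A^*}(B/\zeta)=\frac1\zeta\sum_sf(\zeta L_{A^*}(s)).
\]
For an integer $L$, convexity also gives $f(\zeta L)\le L^p+(\zeta-1)(2L)^p\le(1+\varepsilon)L^p$.
\end{proof}

\appendix
\section{An Upper Bound for Two Weights}

We show that the ratio $3/2-O(1/p)$ in Theorem~\ref{thm:two} is optimal for weights in $\{1,2\}$, up to the constant in the $O(1/p)$ term. The rounding follows short trails, as in distributed degree splitting~\cite{GHK17}.

\begin{theorem}\label{thm:round}
Let $p\ge4$ and let all weights be $1$ or $2$. In the \congest model, a $\frac32(3/4)^{1/p}$-approximation of the $\ell_p$-norm can be computed with high probability in $\poly(2^p,\log n)$ rounds.
\end{theorem}

\begin{proof}
Replace each client of weight $2$ by two unit clients, and apply Theorem~\ref{thm:unweighted} with $\varepsilon=1/100$. The simulation has constant overhead. The resulting loads $L(s)$ satisfy $\sum_sL(s)^p\le1.01\,\OPT$.

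A client whose halves are on different servers becomes an edge between these servers. Each server pairs up its edges, which gives at most $L(s)/2$ pairs and at most one \emph{spare} edge. The pairs link the edges into open and closed trails. Different trails use different edges of $G$, so they can be processed in parallel.

Let $t=\lceil100\cdot3^p\rceil$. Divide every trail with at least $t$ pairs into segments of between $t$ and $O(t)$ consecutive pairs. This takes $\poly(t,\log n)$ rounds by symmetry breaking on paths and cycles~\cite{CV86}. In each segment, dissolve a pair whose server has the least load. If $r_s$ pairs are dissolved at $s$, then
\begin{equation}\label{eq:dissolve}
\sum_sr_sL(s)^{p-1}\le\frac1{2t}\sum_sL(s)^p .
\end{equation}
All trails now have length $O(t)$. We orient each trail consistently and move each of its clients to the head of its edge. An intact pair does not change the load of its server. The spare edge of $s$ changes it by $\xi_s=\pm1$, and we put $\xi_s=0$ if there is no spare edge. So the final load is at most $L(s)+\xi_s+2r_s$.

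Let $S'$ be the set of servers with $L(s)\ge2$. Each nonzero $\xi_s$ is decided by one trail, and reversing that trail flips its sign. Each trail chooses the direction that minimizes its contribution to $\sum_{s\in S'}(L(s)+\xi_s)^p$. This choice is no worse than the average of the two directions, so
\[
\sum_{s\in S'}(L(s)+\xi_s)^p\le\sum_{s\in S'}\frac{(L(s)+1)^p+(L(s)-1)^p}2\le\frac{(3/2)^p+(1/2)^p}2\sum_sL(s)^p .
\]
As $2r_s\le L(s)$, convexity gives
\[
(L(s)+\xi_s+2r_s)^p\le(L(s)+\xi_s)^p+\frac{2r_s}{L(s)}(3L(s))^p .
\]
By \eqref{eq:dissolve}, the last terms sum to at most $\frac1{100}\sum_sL(s)^p$. A server outside $S'$ ends with at most one client, so these servers contribute at most $\sum_cw(c)^p\le\OPT$. The total cost is therefore at most
\[
\left(1.01\left(\frac{(3/2)^p+(1/2)^p}2+\frac1{100}\right)+1\right)\OPT\ \le\ \frac34\left(\frac32\right)^p\OPT,
\]
where the last step uses $p\ge4$.
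\end{proof}

\end{document}
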